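\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{\operatorname{type}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\sing}{\mathrm{s}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{An entropy for conditional freeness}
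\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conditional freeness contains free, Boolean and monotone independence as special cases. It is realized by the Vortex model of C\'ebron and Gilliers, in which families of deterministic matrices are conjugated by independent Haar unitaries fixing a vector. We prove a large deviation principle for the full joint law of this model in the fixed vector, under a convergence assumption on the matrices that always holds along a subsequence. On the laws compatible with each family taken separately, the rate function is an explicit series of Szeg\H{o} entropies. It vanishes only at the conditionally free product, and it bounds a Hilbert--Schmidt distance to that product. This yields a microstates entropy for bounded self-adjoint tuples which is subadditive and, when the marginal entropies are finite, additive exactly for conditionally free variables. In one variable it satisfies an entropy power inequality and is monotone along the conditionally free central limit theorem. We also obtain a sum rule of Killip--Simon type for free products of $C^*$-algebras with faithful Connes embeddable traces. Its remainder vanishes exactly on the states of the reduced free product.
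\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Background}
\noindent\textbf{Conditional freeness.}
Throughout, $\A_1,\dots,\A_d$ are separable unital $C^*$-algebras with tracial states $\tau_1,\dots,\tau_d$, and $\A$ is their full unital free product. The possible joint laws are the states of $\A$. They form a compact metrizable space $\mathcal S(\A)$ under pointwise convergence. A state $\psi$ is \emph{conditionally free}, or \emph{c-free} \cite{BLS}, if
\begin{equation}\label{eq:cfree}
\psi(a_1\cdots a_n)=\psi(a_1)\cdots\psi(a_n)\qquad\text{whenever } a_k\in\ker\tau_{i_k},\ i_k\ne i_{k+1}.
\end{equation}
Such a state is determined by its restrictions $\psi_i$ to the $\A_i$. Three choices of the reference traces give familiar notions (see \cite{BLS,Franz}). When $\tau_i$ is a character, the independence refers to the subalgebra $\ker\tau_i$.

\begin{center}
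\begin{tabular}{c|c|c|c}
Independence & Boolean & monotone ($d=2$) & free\\ \hline
Reference traces & characters & $\tau_1$ a character, $\tau_2=\psi_2$ & $\tau_i=\psi_i$\\ \hline
Central limit law & Rademacher & arcsine & semicircle
\end{tabular}
\end{center}

\medskip
\noindent\textbf{Microstates entropy.}
Voiculescu \cite{Voi} defined free entropy as the exponential size of the set of matrix approximations of a law. The corresponding mutual information comes from independent random rotations \cite{HMU}. Pan \cite{Pan} applied this principle to two asymptotically Boolean matrix models, and found in both the entropy
\[
\Gamma(\mu)=\int\log|x|\,d\mu(x).
\]
He proved that $\Gamma$ is maximal at the Rademacher law for a given second moment, and monotone along the Boolean central limit theorem. Functional inequalities and entropic limit theorems followed in \cite{CP,Pan2}. The large deviation principles of \cite{Pan} concern one matrix at a time. They do not see the independence itself, and additivity is left open there.

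\medskip
\noindent\textbf{Vector states of random matrices.}
For one invariant random matrix, Gamboa, Nagel and Rouault \cite{GNR} computed the large deviations of the spectral measure in two ways, and so recovered the Killip--Simon sum rule \cite{KS}. Austin \cite{Aus1,Aus2} developed a noncommutative version. For tuples of Haar unitaries, that is, for random representations of free groups, he proved a large deviation principle for vector states, a sum rule, and an entropy criterion for temperedness. Large deviations for the spectrum of polynomials in Gaussian matrices were obtained in \cite{GHR}.

\medskip
Our aim is to carry out Pan's programme in several variables and for conditional freeness in general. This requires large deviations for rotations of arbitrary deterministic matrices. It also requires traces that are not faithful, as in the Boolean and monotone cases, where the Gram matrices of words degenerate even at the typical law.

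\subsection{Models}
Representations are unital, inner products are linear on the right, $\tr$ is the normalized trace, and $[\,\cdot\,]$ denotes closed linear span. Let $\sigma$ be a representation of a $C^*$-algebra $\cB$. The \emph{type} of a tuple of vectors $x=(x_0,\dots,x_k)$ is the map
\[
\tp(x):\ b\longmapsto\big(\langle x_r,\sigma(b)x_s\rangle\big)_{r,s}.
\]
Types carry the topology of pointwise convergence. The type of a single vector $\eta$ is a positive functional, written $\omega_\eta$.

\medskip
\noindent\textbf{Vortex model.}
Let $\pi_{i,N}$ be deterministic representations of $\A_i$ on $\CC^N$ with $\tr\circ\pi_{i,N}\to\tau_i$, and let $v_N\in\CC^N$ be a unit vector. Here $N$ may run through any infinite set of integers. Let $U_1,\dots,U_d$ be independent and Haar distributed on the group of unitaries fixing $v_N$. Define a random representation and a random state of $\A$ by
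\[
\pi_N(a)=U_i^*\pi_{i,N}(a)U_i\quad(a\in\A_i),\qquad \psi_N=\langle v_N,\pi_N(\cdot)v_N\rangle .
\]
C\'ebron and Gilliers \cite{CG} showed that this model is asymptotically c-free. Given their eigenvalues, the Conditioned GUE matrices of \cite{Pan} are of this form.

At speed $N$ individual outlying eigenvalues matter, so we must assume that they stabilize. Call a type \emph{$i$-attainable} if it is the limit of the types, under $\pi_{i,N}$, of tuples $(v_N,x_{1,N},\dots,x_{k,N})$, where $k\ge0$. Our assumption is the following.
\begin{enumerate}[leftmargin=30pt,label=(H)]
\item For each $i$, every type which is such a limit along a subsequence is $i$-attainable.
\end{enumerate}
Bounded sets of types lie in compact metrizable spaces. By compactness of the Hausdorff topology and a diagonal argument, (H) always holds after passing to a subsequence.

A state $\psi$ with GNS triple $(\pi,H,\xi)$ is \emph{admissible} if, for every $i$, every tuple $(\xi,x_1,\dots,x_k)$ in $H$ has an $i$-attainable type under $\pi|_{\A_i}$. This is a condition on each algebra separately.

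For example, let $\sK\subset\R$ be compact. Say that Hermitian matrices $D_N$ \emph{fill} $\sK$ if their spectra lie in $\sK$ and the number of their eigenvalues in any open set meeting $\sK$ tends to infinity. Suppose that $\A_i=C(\sK_i)$ acts through matrices that fill $\sK_i$, and that their spectral measures at $v_N$ converge. Then (H) holds, and every state with the limiting marginals is admissible (Lemma \ref{lem:fill}).

\medskip
\noindent\textbf{Bordered model.}
To define an entropy we also let the marginals fluctuate. Let $D_{i,N}$ be Hermitian matrices of size $N$ that fill $\sK_i$, with empirical spectral measures converging to $\nu_i$. Put
\begin{equation}\label{eq:bordered}
X_i=\begin{pmatrix}\gamma_i&g_i^*\\ g_i&U_i^*D_{i,N}U_i\end{pmatrix},\qquad 1\le i\le d.
\end{equation}
Here $U_i$ is Haar distributed on $\mathrm U(N)$, the scalar $\gamma_i$ is real Gaussian, and the entries of $g_i\in\CC^N$ are complex Gaussian. All of these are independent, and the Gaussians are centered with variance $1/N$. We use the state given by the first basis vector $v$. For $D_{i,N}=0$, and apart from the corner $\gamma_i$, this is the Symmetric Block model of \cite{Pan} with a single row.

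\subsection{Main results}
Let $\tau$ be a tracial state and $\varphi$ a positive functional on $\cB$. The \emph{Szeg\H{o} entropy} of $\varphi$ is
\begin{equation}\label{eq:h}
h_\tau(\varphi)=\inf\{\varphi(W)-\tau(\log W)-1:\ W\in\cB\text{ positive and invertible}\}.
\end{equation}
It equals $\tau(\log D)$, where $D$ is the density of the absolutely continuous part of $\varphi$ (Lemma \ref{lem:h}). For measures, $h_\nu(\rho)=\int\log(d\rho^{\ac}/d\nu)\,d\nu$.

Given vectors $x_0,\dots,x_k,y$ in a representation $\sigma$, the \emph{innovation} of $y$ is its component $\eta$ orthogonal to all the spaces $\sigma(\cB)x_r$. We write
\[
h_\tau(y\mid x_0,\dots,x_k)=h_\tau(\omega_\eta).
\]
This is nonpositive if $\|y\|\le1$.

\begin{definition}\label{def:I}
Let $\psi\in\mathcal S(\A)$ have GNS triple $(\pi,H,\xi)$. An \emph{adapted basis} is an orthonormal basis $e_0=\xi,e_1,e_2,\dots$ of $H$, finite or infinite, with colours $c(m)\in\{1,\dots,d\}$ for $m\ge1$, such that
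\begin{equation}\label{eq:adapted}
e_m=\sum_{r<m}\pi(a_{m,r})e_r\qquad\text{for some }a_{m,r}\in\A_{c(m)}.
\end{equation}
The \emph{c-free mutual information} $I(\psi)\in[0,\infty]$ is the infimum over adapted bases of
\begin{equation}\label{eq:series}
-\sum_{m\ge1}\ \sum_{j\ne c(m)}h_{\tau_j}(e_m\mid e_0,\dots,e_{m-1}),
\end{equation}
where the term of index $j$ is computed in $\pi|_{\A_j}$.
\end{definition}

Adapted bases exist: apply the Gram--Schmidt procedure repeatedly to the vectors $\pi(a)e_r$, with $a$ in a countable dense subset of $\bigcup_i\A_i$.

\begin{theorem}\label{thm:LDP}
Assume \textup{(H)}. In the Vortex model, $\psi_N$ satisfies a large deviation principle on $\mathcal S(\A)$ with speed $N$. The good rate function equals $I(\psi)$ if $\psi$ is admissible, and $+\infty$ otherwise. For admissible $\psi$, every adapted basis gives the same value in \eqref{eq:series}.
\end{theorem}

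The next theorem does not involve matrices, and holds for arbitrary tracial states $\tau_i$.

\begin{theorem}\label{thm:zero}
Let $\psi\in\mathcal S(\A)$ have GNS triple $(\pi,H,\xi)$.
\begin{enumerate}[leftmargin=20pt,label=\textup{(\alph*)}]
\item $I(\psi)=0$ if and only if $\psi$ is c-free.
\item If $I(\psi)<S<\infty$, there are unitaries $u_1,\dots,u_d$ on $H$ fixing $\xi$, with
\[
\sum_{j}\|u_j-1\|_{\HS}^2\le3S,
\]
such that the representations $u_j^*\pi(\cdot)u_j$ of the $\A_j$ are c-free in the vector $\xi$.
\end{enumerate}
\end{theorem}

We now turn to the entropy. Let $a_1,\dots,a_d$ be bounded self-adjoint operators with a jointly cyclic unit vector $\xi$ and joint law $\psi$. Let $\mu_i$ be the law of $a_i$, with mean $m_i$ and variance $s_i^2$. Using the Bordered model, define
\begin{align*}
\chi_c(a_1,\dots,a_d)={}&\inf_{r,\varepsilon}\limsup_{N\to\infty}\frac1N\log\PP\big(|\langle v,w(X)v\rangle-\langle\xi,w(a)\xi\rangle|<\varepsilon\text{ for all words }|w|\le r\big)\\
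&+\sum_i\Big(\frac{m_i^2}2+s_i^2-1\Big).
\end{align*}
The last sum removes the Gaussian weight. Recall that a compactly supported law $\mu$ with mean $m$, variance $s^2$ and Cauchy transform $G_\mu$ has Boolean self-energy
\[
K_\mu(z)=z-\frac1{G_\mu(z)}=m+\int\frac{d\rho_\mu(x)}{z-x},
\]
where $\rho_\mu$ is a positive measure of mass $s^2$. Put
\begin{equation}\label{eq:chi1}
\chi_c(\mu\mid\nu)=\int\log\frac{d\rho_\mu^{\ac}}{d\nu}\,d\nu .
\end{equation}

\begin{theorem}\label{thm:entropy}
Suppose that, for each $i$, the compression of $a_i$ to $\xi^\perp$ has its spectrum in $\sK_i$. Then replacing $\limsup$ by $\liminf$ does not change $\chi_c$, and
\[
\chi_c(a_1,\dots,a_d)=\sum_{i=1}^d\chi_c(\mu_i\mid\nu_i)-I(\psi),
\]
where $I$ is taken with respect to $\tau_i=\nu_i$. In particular $\chi_c(a_i)=\chi_c(\mu_i\mid\nu_i)$ and $\chi_c(a_1,\dots,a_d)\le\sum_i\chi_c(a_i)$. When this sum is finite, equality holds if and only if $a_1,\dots,a_d$ are c-free.
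\end{theorem}

The spectral condition can always be met by changing $o(N)$ eigenvalues of $D_{i,N}$, and the value obtained does not depend on $\sK_i$. The entropy also has the properties that \cite{Pan} establishes for $\Gamma$. Write $(\mu,\nu)=(\mu_1,\nu_1)\boxplus_c(\mu_2,\nu_2)$ when $\nu=\nu_1\boxplus\nu_2$ and $\mu$ is the law of a sum of c-free variables with laws $\mu_i$ and reference laws $\nu_i$.

\begin{theorem}\label{thm:mono}
Let all laws be compactly supported, and let $\mu$ have variance $s^2>0$.
\begin{enumerate}[leftmargin=20pt,label=\textup{(\alph*)}]
\item $\chi_c(\mu\mid\nu)\le\log s^2$, with equality if and only if $\rho_\mu=s^2\nu$.
\item If $(\mu,\nu)=(\mu_1,\nu_1)\boxplus_c(\mu_2,\nu_2)$, then $e^{\chi_c(\mu\mid\nu)}\ge e^{\chi_c(\mu_1\mid\nu_1)}+e^{\chi_c(\mu_2\mid\nu_2)}$.
\item Let $(\bar\mu_n,\bar\nu_n)$ be the dilation by $n^{-1/2}$ of $(\mu,\nu)^{\boxplus_c n}$. Then $\chi_c(\bar\mu_n\mid\bar\nu_n)$ is non-decreasing in $n$. If $\nu$ is not a point mass, it equals $\log s^2-O(1/n)$ as $n\to\infty$.
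\end{enumerate}
\end{theorem}

\begin{remark}
Let $\nu$ be the centered semicircle law of variance $0$, $\frac12$ or $1$. By (a), the unique centered maximizer of variance one is the Rademacher, arcsine or semicircle law, respectively.

The entropy $\chi_c$ uses one vector, whereas $\Gamma$ comes from a growing number of vectors or eigenvalues. For symmetric $\mu$ they are related by
\[
\chi_c(\mu\mid\delta_0)=\log\rho_\mu(\{0\})=-\log\int x^{-2}d\mu(x)\le2\Gamma(\mu),
\]
with equality for dilated Rademacher laws. Every symmetric law is a mixture of these. Hence $2\Gamma(\mu)$ is the largest average of $\chi_c(\cdot\mid\delta_0)$ over all decompositions of $\mu$ into symmetric laws.
\end{remark}

Our last result evaluates the series \eqref{eq:series} in spectral terms. Let $\tau=\tau_1*\dots*\tau_d$ be the free product trace on $\A$.

\begin{theorem}\label{thm:sumrule}
Suppose that each $\tau_i$ is faithful and Connes embeddable. For every $\psi\in\mathcal S(\A)$ the limit $Z(\psi)=\lim_{t\downarrow0}I(t\psi+(1-t)\tau)$ exists in $[0,\infty]$ and depends only on the GNS representation of $\psi$. It satisfies
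\begin{equation}\label{eq:sumrule}
I(\psi)-\sum_{i=1}^dh_{\tau_i}(\psi_i)=Z(\psi)-h_\tau(\psi).
\end{equation}
Moreover, $Z(\psi)=0$ if and only if $\psi$ factors through the reduced free product.
\end{theorem}

The term $Z$ plays the part of the eigenvalue sum in \cite{KS}. On the reduced free product it disappears, and $I$ is exactly the defect of additivity of the Szeg\H{o} entropy. Corollary \ref{cor:hadamard} states this as an inequality for determinants.

The closest earlier work is Austin's. The variational formula in Lemma \ref{lem:h}(a) and the unconditional form of Lemma \ref{lem:vector} are essentially contained in \cite{Aus1}. Exposing Haar unitaries one vector at a time is the method of \cite{Aus2}. Section \ref{sec:sumrule} follows the plan of that paper, which treats free groups: its three-entropy formula, and its comparison with a compact perturbation of the regular representation. What allows arbitrary algebras and traces here is that we expose the unitaries along a basis adapted to the target law. The model then splits into $d$ independent chains, and no Gram determinant has to be inverted.

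\medskip
\noindent\textbf{Organization of the paper.}
Section \ref{sec:vector} treats a single random vector. Theorems \ref{thm:LDP} and \ref{thm:zero} are proved in Section \ref{sec:vortex}, Theorems \ref{thm:entropy} and \ref{thm:mono} in Section \ref{sec:bordered}, and Theorem \ref{thm:sumrule} in Section \ref{sec:sumrule}. The appendix contains a norm estimate for free products.

\section{LDP for a single vector}\label{sec:vector}
\subsection{The Szeg\H{o} entropy}
Fix a separable unital $C^*$-algebra $\cB$ with a tracial state $\tau$. Let $\lambda$ be the GNS representation on $L^2(\tau)$ and let $M=\lambda(\cB)''$. Let $z$ be the central projection of $\cB^{**}$ with $z\cB^{**}\cong M$.

In any representation, $z$ splits each vector as $y=y^{\ac}+y^{\sing}$, where $y^{\ac}=zy$. Since $z$ acts in the centre of the generated von Neumann algebra, it splits every closed invariant subspace as well. For a positive functional $\varphi$ we have $\varphi(z\,\cdot)=\tau(D_\varphi\,\cdot)$ with $D_\varphi\in L^1(M)_+$. We call $\varphi$ \emph{tempered} if it vanishes on $\ker\lambda$. The type of $y^{\ac}$ is always tempered.

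\begin{lemma}\label{lem:h}
\begin{enumerate}[leftmargin=20pt,label=\textup{(\alph*)}]
\item $h_\tau(\varphi)=\tau(\log D_\varphi)$.
\item If $\varphi$ is tempered and $\alpha<h_\tau(\varphi)$, then every neighbourhood of $\varphi$ contains a functional $\tau(C\,\cdot)$, with $C\in\cB$ positive and invertible and $\tau(\log C)>\alpha$.
\item If $\eta$ is a vector in a representation $\sigma$ and $h_\tau(\omega_\eta)>-\infty$, then $[\sigma(\cB)\eta]$ contains a vector $f$ with $\omega_f=\tau$ and $\langle f,\eta\rangle\ge1+\frac12h_\tau(\omega_\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D=D_\varphi$ and $D_\varepsilon=\min(\max(D,\varepsilon),1/\varepsilon)$. As $\varepsilon\to0$, we have $D_\varepsilon\to D$ in $L^1$ and $\tau(\log D_\varepsilon)\to\tau(\log D)$.

(a) By $t\ge1+\log t$ and the multiplicativity of the Fuglede--Kadison determinant \cite{HS},
\[
\varphi(W)\ge\tau(W^{1/2}DW^{1/2})\ge1+\tau(\log D)+\tau(\log W).
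\]
Conversely, Kaplansky's density theorem, applied to $\log W$, shows that \eqref{eq:h} does not change if $W$ ranges over the positive invertible elements of $\cB^{**}$. For $W=zD_\varepsilon^{-1}+\varepsilon(1-z)$ we have $\varphi(W)\le1+\varepsilon\varphi(1)$ and $-\tau(\log W)=\tau(\log D_\varepsilon)$. Let $\varepsilon\to0$.

(b) Kaplansky's theorem, applied to $\log D_\varepsilon$, gives a positive invertible $C_1\in\cB$ with $\tau(\log C_1)>\alpha$ and with $\tau(C_1\,\cdot)$ as close as we wish to $\tau(D\,\cdot)$. The remainder $\varphi'=\varphi-\tau(D\,\cdot)$ is positive and tempered. If $W=W^*$ satisfies $\tau(C_2W)\ge0$ for all $C_2\in\cB_+$, then $\lambda(W)\ge0$, so $\varphi'(W)\ge0$. By the Hahn--Banach theorem, $\varphi'$ lies in the closure of the cone $\{\tau(C_2\,\cdot):C_2\in\cB_+\}$. Take $C=C_1+C_2$ and use the operator monotonicity of the logarithm.

(c) Let $\varphi=\omega_\eta$. By (a), $D$ has trivial kernel. Hence $[\sigma(\cB)\eta^{\ac}]$ is isomorphic to $L^2(\tau)$, with $\eta^{\ac}$ corresponding to $D^{1/2}$. Let $f$ correspond to $1$. Then $\langle f,\eta\rangle=\tau(D^{1/2})\ge1+\frac12\tau(\log D)$.
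\end{proof}

\subsection{Adding one random vector}
Let $\sigma$ be a representation of $\cB$ on $H$, let $x$ be a finite and possibly empty tuple in $H$, and let $y\in H$ have innovation $\eta$ over $x$. Consider a representation $\sigma_N$ on $\CC^N$, a deterministic tuple $x_N$ of the same length as $x$, and a random vector $y_N$ of one of two kinds.
\begin{enumerate}[leftmargin=30pt]
\item[(G)] The vector $y_N$ has density $(N/\pi)^Ne^{-N\|\cdot\|^2}$.
\item[(S)] For a fixed subtuple $x'$ of $x$, the tuples $(x',y)$ and $x'_N$ are orthonormal, and $y_N$ is uniform on the unit sphere of $(x_N')^\perp$.
\end{enumerate}
In both cases put $\kappa=h_\tau(y\mid x)+1-\|y\|^2$. In case (S) this is $h_\tau(y\mid x)$.

\begin{lemma}\label{lem:vector}
\begin{enumerate}[leftmargin=20pt,label=\textup{(\alph*)}]
\item For $\alpha>\kappa$ there are neighbourhoods $O$ of $\tp(x,y)$ and $\cN$ of $\tau$, and an integer $N_0$, such that
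\[
\PP(\tp(x_N,y_N)\in O)\le e^{N\alpha}
\]
for all $N\ge N_0$, all $\sigma_N$ with $\tr\circ\sigma_N\in\cN$, and all $x_N$.
\item Suppose that $\omega_\eta$ is tempered. For $\alpha<\kappa$ and any neighbourhood $O$ of $\tp(x,y)$, there are neighbourhoods $O'$ of $\tp(x)$ and $\cN$ of $\tau$, and an integer $N_0$, such that
\[
\PP(\tp(x_N,y_N)\in O)\ge e^{N\alpha}
\]
whenever $N\ge N_0$, $\tr\circ\sigma_N\in\cN$ and $\tp(x_N)\in O'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with case (G), and write $g$ for the Gaussian vector. For $b_r\in\cB$ put $p=\sum_r\sigma(b_r)x_r$ and $p_N=\sum_r\sigma_N(b_r)x_{r,N}$. The $b_r$ can be chosen so that $y-p$ is arbitrarily close to $\eta$.

(a) Fix $\varepsilon>0$ and a positive invertible $W$. If $O$ is small, then on the event in question
\[
\|g\|^2\ge\|y\|^2-\varepsilon,\qquad\langle g-p_N,\sigma_N(W)(g-p_N)\rangle\le\omega_{y-p}(W)+\varepsilon .
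\]
Compare the density of $g$ with the Gaussian density of mean $p_N$ and covariance $(N\sigma_N(W))^{-1}$. The probability is at most
\[
\exp N\big(\omega_{y-p}(W)-\tr\sigma_N(\log W)-\|y\|^2+2\varepsilon\big).
\]
Choose $W$ nearly optimal in \eqref{eq:h} for $\omega_\eta$, then $y-p$ close to $\eta$, and then $\varepsilon$ and $\cN$ small.

(b) Take $\varepsilon>0$ with $\alpha+5\varepsilon<\kappa$. We may assume that $O$ is open and forces the last vector to have squared norm less than $\|y\|^2+\varepsilon$. By Lemma \ref{lem:h}(b), we can choose the $b_r$ and a positive invertible $C$ so that $\tau(\log C)>h_\tau(\omega_\eta)-\varepsilon$ and the type of $(x\oplus0,\,p\oplus C^{1/2})$ in $H\oplus L^2(\tau)$ lies in $O$.

Let $g'=p_N+\sigma_N(C)^{1/2}g$. Each entry of $\tp(x_N,g')$, evaluated at a fixed element of $\cB$, has variance $O(1/N)$ uniformly for bounded $x_N$. Its mean is a continuous function of $\tp(x_N)$ and $\tr\circ\sigma_N$. At $(\tp(x),\tau)$ these means give the type just chosen. So for suitable $O',\cN,N_0$, with probability at least $\frac12$ we have both $\tp(x_N,g')\in O$ and $\|g\|^2\ge1-\varepsilon$. A change of variables gives
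\[
\PP(\tp(x_N,g)\in O)=\det\sigma_N(C)\ \mathbb E\big[\mathbf 1_{\{\tp(x_N,g')\in O\}}\,e^{N\|g\|^2-N\|g'\|^2}\big].
\]
After shrinking $\cN$, this is at least $\frac12e^{N(\kappa-4\varepsilon)}$.

In case (S), write $g=\sum_rc_rx'_{r,N}+sy_N$ with $s\ge0$. The distance $\|g-y_N\|$ is independent of $y_N$ and tends to zero in probability. It is also small whenever $\tp(x_N,g)$ is close to $\tp(x,y)$. Hence every neighbourhood $O$ contains a smaller one $O_1$ such that, for large $N$,
\begin{gather*}
\tfrac12\PP(\tp(x_N,y_N)\in O_1)\le\PP(\tp(x_N,g)\in O),\\
\PP(\tp(x_N,g)\in O_1)\le\PP(\tp(x_N,y_N)\in O).
\end{gather*}
This reduces (S) to (G).
\end{proof}

Vectors whose type is not tempered have to be supplied by outlying eigenvectors. For a single Hermitian matrix the next lemma does this.

\begin{lemma}\label{lem:fill}
Suppose that the $D_N$ fill $\sK$. Let $b$ be a self-adjoint operator on $H$ with spectrum in $\sK$, and let $x_0,\dots,x_k\in H$. If $\tp(x_{0,N})\to\tp(x_0)$ over $C(\sK)$, then there are $x_{1,N},\dots,x_{k,N}$ with $\tp(x_{0,N},\dots,x_{k,N})\to\tp(x_0,\dots,x_k)$.
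\end{lemma}

\begin{proof}
Cut an interval containing $\sK$ into finitely many open intervals $\Delta$ of length less than $\varepsilon$, with endpoints that are not atoms of any $\omega_{x_r}$. Then $\|\mathbf 1_\Delta(D_N)x_{0,N}\|\to\|\mathbf 1_\Delta(b)x_0\|$. If $\Delta$ meets $\sK$, the range of $\mathbf 1_\Delta(D_N)$ eventually has dimension greater than $k$. We can therefore embed the span of the $\mathbf 1_\Delta(b)x_r$ isometrically into this range, sending $\mathbf 1_\Delta(b)x_0$ to within $o(1)$ of $\mathbf 1_\Delta(D_N)x_{0,N}$.

Sum these embeddings over $\Delta$. The two types, evaluated at $F\in C(\sK)$, differ in the limit by at most a constant times the modulus of continuity of $F$ at $\varepsilon$. Let $\varepsilon\to0$ slowly with $N$.
\end{proof}

\section{LDP for the Vortex model}\label{sec:vortex}
\subsection{Proving Theorem \ref{thm:LDP}}
We first prove local bounds, which do not use (H).

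\begin{proposition}\label{prop:local}
Let $\psi\in\mathcal S(\A)$, and let $S$ be the value of \eqref{eq:series} for an adapted basis. With $O$ ranging over the neighbourhoods of $\psi$,
\[
\inf_O\limsup_{N\to\infty}\frac1N\log\PP(\psi_N\in O)\le-S.
\]
If $\psi$ is admissible, then also $\inf_O\liminf_{N}\frac1N\log\PP(\psi_N\in O)\ge-S$.
\end{proposition}

\begin{proof}
Put $K_n=[e_0,\dots,e_n]$, and let $t^j_n$ be the type of $(e_0,\dots,e_n)$ under $\pi|_{\A_j}$. If $H$ is finite-dimensional, the limit $n\to\infty$ below means $n=\dim H-1$.

\medskip
\noindent\textbf{Step 1: Independent chains.}
Fix $n$ and let $N>n$. Put $e_{0,N}=v_N$. For $1\le m\le n$, let $e_{m,N}$ be the normalized component of $\sum_{r<m}\pi_N(a_{m,r})e_{r,N}$ orthogonal to $e_{0,N},\dots,e_{m-1,N}$, with the coefficients from \eqref{eq:adapted}. Put $y^j_m=U_je_{m,N}$.

If $i=c(m)$, then $y^i_m$ is the normalized component of $\sum_{r<m}\pi_{i,N}(a_{m,r})y^i_r$ orthogonal to $y^i_0,\dots,y^i_{m-1}$. So it is a function of these vectors. When the component vanishes, let $y^i_m$ be a unit vector orthogonal to them, chosen as a measurable function of them, and put $e_{m,N}=U_i^*y^i_m$.

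We claim that, given all $e_{r,N}$ and $y^j_r$ with $r<m$, the $U_j$ are independent and uniform subject to $U_je_{r,N}=y^j_r$. For $m=1$ this is the definition of the model. Assume it for $m$. The vector $y^i_m$ is already known, so revealing $e_{m,N}=U_i^*y^i_m$ only adds the constraint $U_ie_{m,N}=y^i_m$. After that, the vectors $y^j_m=U_je_{m,N}$ with $j\ne i$ are independent, and $y^j_m$ is uniform on the unit sphere of $\{y^j_0,\dots,y^j_{m-1}\}^\perp$. Revealing them proves the claim for $m+1$.

The transition law of each sequence $(y^j_m)_m$ depends only on its own past, and the transitions are conditionally independent. Therefore these $d$ sequences are independent. In the $j$-th one, step $m$ is deterministic if $c(m)=j$, and is of kind (S) otherwise. Let $t^j_{n,N}$ be the type of $(y^j_0,\dots,y^j_n)$ under $\pi_{j,N}$.

\medskip
\noindent\textbf{Step 2: Comparing the events.}
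We use two deterministic facts.
\begin{enumerate}[leftmargin=25pt,label=(\roman*)]
\item Given $n$ and neighbourhoods $O_j$ of $t^j_n$, there is a neighbourhood $O$ of $\psi$ such that $\psi_N\in O$ implies $t^j_{n,N}\in O_j$ for all $j$.
\item Given a neighbourhood $O$ of $\psi$, there are $n$ and neighbourhoods $O_j$ of $t_n^j$ such that $t^j_{n,N}\in O_j$ for all $j$ implies $\psi_N\in O$.
\end{enumerate}

For (i), note that the recursion of Step 1, run in the GNS representation of $\psi$, reproduces the $e_m$ with all normalizing constants equal to one. By induction, for $\psi_N$ near $\psi$ we have $e_{m,N}=\pi_N(P_m)v_N$, where $P_m\in\A$ depends norm-continuously on $\psi_N$. The entries of $t^j_{n,N}(a)$ are $\psi_N(P_l^*aP_m)$, which proves (i).

For (ii), it suffices to control $\psi_N(w)$ for finitely many products $w=b_k\cdots b_1$ with $b_s\in\bigcup_j\A_j$. Let $T_N:K_n\to\CC^N$ be the isometry with $T_Ne_m=e_{m,N}$. Let $x_s$ be the projection of $\pi(b_s\cdots b_1)\xi$ onto $K_n$, with $x_0=\xi$. Since $\langle v_N,T_Nx_k\rangle=\psi(w)$, a telescoping sum gives
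\[
|\psi_N(w)-\psi(w)|\le C_w\sum_{s=1}^k\|\pi_N(b_s)T_Nx_{s-1}-T_Nx_s\|.
\]
If $b_s\in\A_j$, the $s$-th term is a continuous function of $t^j_{n,N}$. Its value at $t^j_n$ is $\|\pi(b_s)x_{s-1}-x_s\|$, which tends to zero as $n\to\infty$. This proves (ii).

\medskip
\noindent\textbf{Step 3: Upper bound.}
Apply Lemma \ref{lem:vector}(a) to each random step of the $j$-th chain, conditionally on the past. The bounds are uniform in the past, so they multiply, and
\[
\inf_{O_j}\limsup_N\frac1N\log\PP(t^j_{n,N}\in O_j)\le\sum_{1\le m\le n,\ c(m)\ne j}h_{\tau_j}(e_m\mid e_0,\dots,e_{m-1})=:-S_{j,n}.
\]
By independence and (i), the upper exponent at $\psi$ is at most $-\sum_jS_{j,n}$. Let $n\to\infty$.

\medskip
\noindent\textbf{Step 4: Lower bound.}
Let $\psi$ be admissible with $S<\infty$, and fix $n$ and $j$. Split vectors with respect to $(\A_j,\tau_j)$, and put $u=(e_1^{\sing},\dots,e_n^{\sing})$. By admissibility there are deterministic tuples $u_N$ with $\tp(v_N,u_N)\to\tp(\xi,u)$.

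Adjoining $u$ to $e_0,\dots,e_{m-1}$ does not change the absolutely continuous part of the invariant subspace they generate. It does make the singular part contain $e_m^{\sing}$. So if $\eta$ is the innovation of $e_m$ over $(e_0,\dots,e_{m-1})$, then its innovation over $(u,e_0,\dots,e_{m-1})$ is $\eta^{\ac}$. This vector has a tempered type, and by Lemma \ref{lem:h}(a) it has the same Szeg\H{o} entropy as $\eta$.

We now show by induction on $m\le n$ that, for every neighbourhood $O'$ of $\tp(u,e_0,\dots,e_m)$,
\[
\liminf_N\frac1N\log\PP\big(\tp(u_N,y^j_0,\dots,y^j_m)\in O'\big)\ge-S_{j,m}.
\]
For $m=0$ this holds by the choice of $u_N$. If $c(m)\ne j$, the induction step is Lemma \ref{lem:vector}(b). If $c(m)=j$, the new type is a function of the previous one. This function is continuous near the target and maps target to target, so the step costs nothing.

Independence and (ii) now give the lower bound $-\sum_jS_{j,n}\ge-S$.
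\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
For admissible $\psi$, both local exponents equal $-S$ for every adapted basis. Hence $S=I(\psi)$.

Suppose next that every neighbourhood of a state $\psi$ has positive probability for infinitely many $N$. Then there are realizations of the unitaries along a subsequence with $\psi_N\to\psi$. For $P_1,\dots,P_k\in\A$, the type of $(v_N,U_i\pi_N(P_1)v_N,\dots,U_i\pi_N(P_k)v_N)$ under $\pi_{i,N}$ converges along it to the type of $(\xi,\pi(P_1)\xi,\dots,\pi(P_k)\xi)$. By (H), the latter type is $i$-attainable. By density and a diagonal argument, $\psi$ is admissible. Thus both local exponents are $-\infty$ at every other state.

The local exponents agree everywhere, so the weak large deviation principle holds by \cite[Theorem 4.1.11]{DZ}. Since $\mathcal S(\A)$ is compact, it is a full principle with a good rate function.
\end{proof}

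\subsection{Proving Theorem \ref{thm:zero}}
Fix a state $\psi$ and an adapted basis. Put
\[
\Lambda_j=\{m\ge1:c(m)\ne j\},\qquad S_j=-\sum_{m\in\Lambda_j}h_{\tau_j}(e_m\mid e_0,\dots,e_{m-1}).
\]

\begin{lemma}\label{lem:rotate}
If $S_j<\infty$, there is a unitary $u_j$ on $H$ with $u_j\xi=\xi$, $\|u_j-1\|_{\HS}^2\le3S_j$, and
\begin{equation}\label{eq:wander}
\langle e_l,u_j^*\pi(a)u_je_m\rangle=\delta_{lm}\tau_j(a)\qquad(a\in\A_j,\ l\in\Lambda_j\cup\{0\},\ m\in\Lambda_j).
\end{equation}
If we drop the condition $u_j\xi=\xi$ and replace $S_j$ by $S_j-h_{\tau_j}(\psi_j)$, we can obtain \eqref{eq:wander} for $m=0$ as well.
\end{lemma}

\begin{proof}
For $m\in\Lambda_j$, apply Lemma \ref{lem:h}(c) to the innovation of $e_m$. We get a unit vector
\[
f_m\in[\pi(\A_j)K_m]\ominus[\pi(\A_j)K_{m-1}]
\]
of type $\tau_j$, with $\|f_m-e_m\|^2=2-2\langle f_m,e_m\rangle\le-h_{\tau_j}(e_m\mid e_0,\dots,e_{m-1})$. Put $f_0=\xi$. For the second assertion, obtain $f_0$ from $\xi$ by Lemma \ref{lem:h}(c) instead. The spaces $[\pi(\A_j)f_m]$ are mutually orthogonal. So \eqref{eq:wander} holds for any unitary with $u_je_m=f_m$ for $m\in\Lambda_j\cup\{0\}$.

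Let $E$ and $F$ be the closed spans of these $e_m$ and $f_m$, and let $T:E\to F$ be the unitary with $Te_m=f_m$. Let $R:E^\perp\to F^\perp$ be the restriction of the projection onto $F^\perp$. Then
\[
\Tr(1-R^*R)=\sum_m\|P_{E^\perp}f_m\|^2\le\sum_m\|f_m-e_m\|^2\le S_j .
\]
Thus $T\oplus R$ is a Hilbert--Schmidt perturbation of the identity, and $R$ is Fredholm of index zero. We can therefore write $R=w|R|$ with $w:E^\perp\to F^\perp$ unitary. For $x\in E^\perp$ we have $\langle x,wx\rangle=\langle Rx,wx\rangle=\langle x,|R|x\rangle$. Hence $u_j=T\oplus w$ satisfies
\[
\|u_j-1\|_{\HS}^2\le S_j+2\Tr(1-|R|)\le3S_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
(b) Choose an adapted basis with $\sum_jS_j\le S$. Define a representation of $\A$ by $\pi_0(a)=u_j^*\pi(a)u_j$ for $a\in\A_j$, and let $H_j=[e_m:c(m)=j]$. For $a\in\ker\tau_j$, the relation \eqref{eq:wander} and its adjoint give
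\begin{equation}\label{eq:pingpong}
\pi_0(a)H_i\subset H_j\quad(i\ne j),\qquad\pi_0(a)\xi\in\psi(a)\xi+H_j .
\end{equation}
For $a_1,\dots,a_n$ as in \eqref{eq:cfree}, induction yields $\pi_0(a_1\cdots a_n)\xi\in\psi(a_1)\cdots\psi(a_n)\xi+H_{i_1}$. So the state of $\xi$ under $\pi_0$ is c-free, with marginals $\psi_j$.

(a) If $I(\psi)=0$, let $S\to0$ in (b). Then $\psi$ is a limit of states all equal to the c-free state with marginals $\psi_j$, so $\psi$ is c-free.

Conversely, let $\psi$ be c-free. Put $L_i=L^2(\tau_i)\ominus\CC1$ and $G_i=L^2(\psi_i)\ominus\CC1$, and form
\[
H=\CC\xi\oplus\bigoplus_{k\ge1}\ \bigoplus_{i_1\ne i_2,\,\dots,\,i_{k-1}\ne i_k}L_{i_1}\otimes\dots\otimes L_{i_{k-1}}\otimes G_{i_k}.
\]
Let $\A_j$ act through the identification $H\cong L^2(\psi_j)\oplus(L^2(\tau_j)\otimes H^{(j)})$, where $H^{(j)}$ is the sum of the tensor spaces with $i_1\ne j$. The vector $\xi$ is cyclic, and \eqref{eq:pingpong} holds with $H_j$ the sum of the tensor spaces with $i_1=j$. So this is the GNS representation of $\psi$.

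Choose orthonormal bases of $L_i$ and $G_i$ inside the images of $\A_i$. Colour the resulting elementary tensors by $i_1$, and list them so that $w$ always precedes $b\otimes w$. This is an adapted basis. If $w$ does not have colour $j$, then $[\pi(\A_j)w]=L^2(\tau_j)\otimes w$ is orthogonal to all earlier basis vectors. So $w$ is its own innovation and has type $\tau_j$. Every term of \eqref{eq:series} vanishes.
\end{proof}

\section{LDP for the Bordered model}\label{sec:bordered}
\subsection{Proving Theorem \ref{thm:entropy}}
The vectors $\tilde g_i=U_ig_i$ are again Gaussian and independent of the unitaries, and
\[
X_i=(1\oplus U_i)^*Y_i(1\oplus U_i),\qquad Y_i=\begin{pmatrix}\gamma_i&\tilde g_i^*\\ \tilde g_i&D_{i,N}\end{pmatrix}.
\]
Given $Y=(Y_i)_i$, this is a Vortex model. Once the first two moments are constrained, $\|Y_i\|$ is bounded by a constant $R\ge\|a_i\|$. We may therefore work with states on the free product of the algebras $\A_i=C([-R,R])$.

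Along $\CC\xi\oplus\xi^\perp$, write $a_i=\left(\begin{smallmatrix}m_i&y_i^*\\ y_i&b_i\end{smallmatrix}\right)$. By the Schur complement formula, $\rho_{\mu_i}$ is the spectral measure of $b_i$ at $y_i$.

\medskip
\noindent\textbf{The marginals.}
The law of $Y_i$ at $v$ is close to $\mu_i$ exactly when $\gamma_i$ is close to $m_i$ and the type of $\tilde g_i$ under $D_{i,N}$ is close to $\rho_{\mu_i}$. Apply Lemma \ref{lem:vector} in case (G), with $\cB=C(\sK_i)$ and $y=y_i$. For the upper bound take $x$ empty. For the lower bound take $x=y_i^{\sing}$, whose type is approximated by deterministic vectors by Lemma \ref{lem:fill} with $x_0=0$. The innovation is then $y_i^{\ac}$. Both local exponents of the $i$-th marginal are therefore
\begin{equation}\label{eq:marginal}
\chi_c(\mu_i\mid\nu_i)+1-s_i^2-m_i^2/2 .
\end{equation}

\medskip
\noindent\textbf{The joint law.}
Consider any deterministic sequence of values of $Y$, along any subsequence of integers, whose marginals converge to the $\mu_i$. The normalized traces converge to the $\nu_i$. We claim that $\psi$ is admissible for this sequence.

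It suffices to treat tuples $(\xi,x_1,\dots,x_k)$ with $x_r\perp\xi$. By Lemma \ref{lem:fill}, we can extend $\tilde g_i$ to tuples whose types under $D_{i,N}$ converge to the type of $(y_i,x_1,\dots,x_k)$ under $b_i$. On each power of $a_i$, the type of $(\xi,x_1,\dots,x_k)$ is a polynomial in $m_i$ and in the values of the latter type on powers of $b_i$. The same polynomial serves for $Y_i$, which proves the claim.

Proposition \ref{prop:local} thus gives the local exponent $-I(\psi)$ along every such sequence. This implies two uniform statements, since a failure of either would produce a sequence contradicting it.
\begin{itemize}[leftmargin=20pt]
\item If $\alpha>-I(\psi)$, then some neighbourhood $O$ of $\psi$ has conditional probability at most $e^{N\alpha}$, for all large $N$ and all $Y$.
\item If $\alpha<-I(\psi)$, then any neighbourhood $O$ of $\psi$ has conditional probability at least $e^{N\alpha}$, for all large $N$ and all $Y$ whose marginals are close enough to the $\mu_i$.
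\end{itemize}
Integrate over the independent $Y_i$ and use \eqref{eq:marginal}. This gives the formula, for both $\limsup$ and $\liminf$. For $d=1$ the series \eqref{eq:series} is empty. The case of equality follows from Theorem \ref{thm:zero}(a). \qed

\subsection{Proving Theorem \ref{thm:mono}}
Part (a) is Jensen's inequality, since $\rho_\mu$ has mass $s^2$.

(b) By \cite{BLS}, the germ $R^c$ defined by $K_\mu=R^c\circ G_\nu$ near infinity is additive under $\boxplus_c$. By \cite{Biane}, there are analytic self-maps $\theta_i$ of the upper half-plane, with $\theta_i(iy)/iy\to1$ as $y\to\infty$, such that $G_\nu=G_{\nu_i}\circ\theta_i$. Hence, as in \cite{Bel},
\[
K_\mu=K_{\mu_1}\circ\theta_1+K_{\mu_2}\circ\theta_2 .
\]
For $x\in\R$, the function $1/(\theta_i(z)-x)$ is the Cauchy transform of a probability measure $k_i(x,\cdot)$. In terms of these Markov kernels, $\nu=\nu_ik_i$ and $\rho_\mu=\rho_{\mu_1}k_1+\rho_{\mu_2}k_2$.

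The quantity $-h_\nu(\rho)$ is the relative entropy of $\nu$ with respect to $\rho$. So the data processing inequality gives $h_\nu(\rho_{\mu_i}k_i)\ge h_{\nu_i}(\rho_{\mu_i})$. Optimizing over the scale of $W$ in \eqref{eq:h} gives
\[
e^{h_\nu(\rho)}=\inf\{\rho(W):\nu(\log W)=0\},
\]
which is superadditive in $\rho$. This proves (b).

(c) Let $(\mu^{(n)},\nu^{(n)})=(\mu,\nu)^{\boxplus_cn}$ and $\rho^{(n)}=\frac1n\rho_{\mu^{(n)}}$. A dilation by $n^{-1/2}$ dilates $\rho_{\mu^{(n)}}$ and divides its mass by $n$, so
\[
\chi_c(\bar\mu_n\mid\bar\nu_n)=h_{\nu^{(n)}}(\rho^{(n)}).
\]
We have $\frac1nK_{\mu^{(n)}}=R^c\circ G_{\nu^{(n)}}$. Therefore the subordination kernel that carries $\nu^{(n)}$ to $\nu^{(n+1)}$ also carries $\rho^{(n)}$ to $\rho^{(n+1)}$. Data processing gives the monotonicity.

Now let $\nu$ have variance $\beta^2>0$, and let $\mu$ and $\nu$ be supported in $[-R,R]$. Write $G_{\nu^{(n)}}(z)=G_\nu(\theta)$ with $\theta=\theta_n(z)$, so that also $G_{\rho^{(n)}}(z)=G_{\rho_\mu}(\theta)$. Additivity of the $R$-transform reads $\theta+(n-1)K_\nu(\theta)=z$. Taking imaginary parts gives
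\[
(n-1)\int\frac{d\rho_\nu(x)}{|\theta-x|^2}<1,\qquad\text{hence}\qquad|\theta|+R>\beta\sqrt{n-1}.
\]
It follows that, uniformly on the upper half-plane,
\[
\frac{\Im G_{\rho^{(n)}}(z)}{\Im G_{\nu^{(n)}}(z)}=\frac{\int|\theta-x|^{-2}d\rho_\mu(x)}{\int|\theta-x|^{-2}d\nu(x)}=s^2\big(1+O(n^{-1/2})\big).
\]
By Stieltjes inversion, $\rho^{(n)}=s^2(1+\epsilon_n)\nu^{(n)}$ for large $n$, with $\|\epsilon_n\|_\infty=O(n^{-1/2})$. Comparing masses gives $\int\epsilon_n\,d\nu^{(n)}=0$. Hence $\int\log(1+\epsilon_n)\,d\nu^{(n)}=O(1/n)$. \qed

\section{A Proof of Theorem \ref{thm:sumrule}}\label{sec:sumrule}
We compute one probability in two ways. Put $J(\varphi)=I(\varphi)-\sum_ih_{\tau_i}(\varphi_i)$ for $\varphi\in\mathcal S(\A)$.

\medskip
\noindent\textbf{Step 1: The series.}
Write $\A_i$ as a quotient of the universal unital $C^*$-algebra $\tilde\A_i$ on countably many self-adjoint contractions. Connes embeddability provides representations $\pi_{i,N}$ of $\tilde\A_i$ on $\CC^N$ with $\tr\circ\pi_{i,N}\to\tau_i$. We regard states of $\A$ as states of the free product $\tilde\A$ of the $\tilde\A_i$. This changes neither the adapted bases nor the Szeg\H{o} entropies.

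Define $\pi_N$ and $\psi_N$ as in the Vortex model, but with $U_i$ Haar distributed on all of $\mathrm U(N)$. In the proof of Proposition \ref{prop:local}, each chain now starts from a uniform unit vector $y_0^j$. This adds one step of kind (S), with exponent $h_{\tau_j}(\varphi_j)$. Since $\tau_j$ is faithful on $\A_j$, every positive functional on $\A_j$ is tempered over $\tilde\A_j$. So Step 4 of that proof needs neither the auxiliary vectors nor admissibility. For every $\varphi\in\mathcal S(\A)$ we obtain
\begin{equation}\label{eq:J}
\inf_{O\ni\varphi}\limsup_N\frac1N\log\PP(\psi_N\in O)=-J(\varphi).
\end{equation}

\medskip
\noindent\textbf{Step 2: The spectral side.}
The law of $\pi_N$ is invariant under conjugation. We may therefore replace $v_N$ by an independent uniform unit vector, and apply Lemma \ref{lem:vector} to $(\tilde\A,\tau)$ conditionally on $\pi_N$. By asymptotic freeness and concentration on the unitary group \cite[Sections 4.4 and 5.4]{AGZ}, for every neighbourhood $\cN$ of $\tau$ there is $c>0$ with $\PP(\tr\circ\pi_N\notin\cN)\le e^{-cN^2}$ for large $N$.

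For open neighbourhoods $O$ of $\varphi$ and $\cN$ of $\tau$, let $\cE_N(O,\cN)$ be the event that $\tr\circ\pi_N\in\cN$ and some unit vector has its type under $\pi_N$ in $O$. Define $\zeta(\varphi)\in[0,\infty]$ by
\[
-\zeta(\varphi)=\inf_{O,\cN}\limsup_N\frac1N\log\PP(\cE_N(O,\cN)).
\]
Let $(\pi,H,\xi)$ be the GNS triple of $\varphi$. Every $x\in H$ is a limit of vectors $\pi(b)\xi$. Applying $\pi_N(b)$ shows the following.
\begin{enumerate}[leftmargin=30pt,label=($*$)]
\item For any neighbourhood $O'$ of $\omega_x$ there is a neighbourhood $O''$ of $\varphi$ such that, if some vector has its type in $O''$, then some vector has its type in $O'$.
\end{enumerate}
In particular $\zeta(\omega_x)\le\zeta(\varphi)$ for unit vectors $x\in H$. So $\zeta(\varphi)$ depends only on $\pi$.

If $\alpha>h_\tau(\varphi)$, Lemma \ref{lem:vector}(a) with $x$ empty gives, for all small $O,\cN$ and large $N$,
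\[
\PP(\psi_N\in O)\le e^{N\alpha}\,\PP(\cE_N(O,\cN))+e^{-cN^2}.
\]
If $\alpha<h_\tau(\varphi)$, use Lemma \ref{lem:vector}(b) with $x=\xi^{\sing}$ and $y=\xi$, so that the innovation is $\xi^{\ac}$. Together with ($*$), it shows that for every $O$ there are $O''$ and $\cN$ with $\PP(\psi_N\in O)\ge e^{N\alpha}\,\PP(\cE_N(O'',\cN))$ for large $N$. Comparing with \eqref{eq:J},
\begin{equation}\label{eq:three}
J(\varphi)=\zeta(\varphi)-h_\tau(\varphi).
\end{equation}

\medskip
\noindent\textbf{Step 3: Identifying the remainder.}
Let $\psi$ have GNS triple $(\pi,H,\xi)$, and put $\psi^t=t\psi+(1-t)\tau$ for $0<t<1$. Since $t\psi\le\psi^t$, the state $\psi$ is a vector state in the GNS representation of $\psi^t$. Hence $\zeta(\psi)\le\zeta(\psi^t)$.

For the reverse inequality, apply Lemma \ref{lem:vector}(b) in $H\oplus L^2(\tau)$ with $x=\xi\oplus0$ and $y=\sqrt t\,\xi\oplus\sqrt{1-t}\,1$. The innovation has type $(1-t)\tau$. So if $N$ is large, the trace is close to $\tau$, and some vector has type close to $\psi$, then a uniform unit vector has type close to $\psi^t$ with positive probability. Thus $\zeta(\psi^t)=\zeta(\psi)$.

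The Szeg\H{o} entropies of $\psi^t$ and of its marginals lie in $[\log(1-t),0]$. By \eqref{eq:three}, both $J(\psi^t)$ and $I(\psi^t)$ tend to $\zeta(\psi)$ as $t\to0$. So $Z=\zeta$, and \eqref{eq:three} is the sum rule \eqref{eq:sumrule}.

\medskip
\noindent\textbf{Step 4: Vanishing of the remainder.}
If $\psi$ factors through the reduced free product, then $\psi^{1/2}$ is tempered and has finite Szeg\H{o} entropy. By Lemma \ref{lem:vector}(b) with $x$ empty, the events $\cE_N$ for $\psi^{1/2}$ have probability tending to one. Hence $Z(\psi)=\zeta(\psi^{1/2})=0$.

Conversely, let $Z(\psi)=0$, so that $J(\psi^t)\to0$. Let $\pi^t$ be the GNS representation of $\psi^t$. Take an adapted basis for which \eqref{eq:series} is at most $I(\psi^t)+t$, and let $q_j$ project onto the span of its vectors of colour $j$. The second assertion of Lemma \ref{lem:rotate} gives unitaries with $\|u_j-1\|^2\le3(J(\psi^t)+t)$, such that $\pi_0(a)=u_j^*\pi^t(a)u_j$ satisfies
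\[
(1-q_j)\pi_0(a)(1-q_j)=\tau_j(a)(1-q_j)\qquad(a\in\A_j).
\]
Let $\lambda$ be the GNS representation of $\tau$. By Lemma \ref{lem:pingpong}, $\|\pi_0(P)\|\le\|\lambda(P)\|$ for every $P$ in the algebraic free product. Since $\pi$ is a subrepresentation of $\pi^t$,
\[
\|\pi(P)\|\le\|\pi^t(P)\|\le\|\lambda(P)\|+C_P\max_j\|u_j-1\|.
\]
Letting $t\to0$ shows that $\pi$ factors through the reduced free product. \qed

\medskip
Write $\Delta(x)=\exp\tau(\log x)$ for the Fuglede--Kadison determinant of a positive operator.

\begin{corollary}\label{cor:hadamard}
Let $(M,\tau)$ be the free product of Connes embeddable tracial von Neumann algebras $M_1,\dots,M_d$ with separable preduals. Let $E_i$ be the trace-preserving conditional expectation onto $M_i$. If $x\in L^1(M)_+$ and $\tau(x)=1$, then
\[
\Delta(x)\le\Delta(E_1x)\cdots\Delta(E_dx).
\]
When $\Delta(x)>0$, equality holds if and only if the state $\tau(x\,\cdot)$ is c-free.
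\end{corollary}

\begin{proof}
Choose weakly dense separable $C^*$-subalgebras $\A_i\subset M_i$. The state $\psi=\tau(x\,\cdot)$ factors through their reduced free product. By \eqref{eq:sumrule} and Lemma \ref{lem:h}(a), $\Delta(x)=e^{-I(\psi)}\prod_i\Delta(E_ix)$. Now apply Theorem \ref{thm:zero}(a). By Kaplansky's theorem, \eqref{eq:cfree} passes from the $\A_i$ to the $M_i$.
\end{proof}

\begin{remark}
The analogue for tensor products is false. On $[0,1]^2$ take $x=\varepsilon+(1-\varepsilon)\delta^{-2}\mathbf 1_{[0,\delta]^2}$ with $0<\varepsilon<1$. As $\delta\to0$, each of $\Delta(x)$, $\Delta(E_1x)$ and $\Delta(E_2x)$ tends to $\varepsilon$.
\end{remark}

\appendix
\section{A norm estimate for free products}
A \emph{reduced word} of length $n$ is a product $a_1\cdots a_n$ as in \eqref{eq:cfree}. We use the following theorem of Ricard and Xu \cite{RX}: in a reduced free product, the projection onto the span of the reduced words of length $n$ has norm at most $C(n+1)$, for a universal constant $C$. The decomposition below is the one behind their Khintchine inequality.

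\begin{lemma}\label{lem:pingpong}
Let the $\tau_j$ be faithful, and let $\lambda$ be the GNS representation of their free product. Let $\pi_0$ be a representation of $\A$. Suppose that there are mutually orthogonal projections $q_1,\dots,q_d$ with $(1-q_j)\pi_0(a)(1-q_j)=\tau_j(a)(1-q_j)$ for all $a\in\A_j$. Then $\|\pi_0(P)\|\le\|\lambda(P)\|$ for all $P\in\A$.
\end{lemma}

\begin{proof}
First let $P$ be a linear combination of reduced words of length $n\ge1$. Choose finite orthonormal sets $B_j\subset\ker\tau_j$ of self-adjoint elements spanning the letters that occur. Write $P=\sum_zc_zz$, where $z$ runs over the reduced words of length $n$ in these elements. Set $c_z=0$ for words that are not reduced.

For $b\in B_j$ we have $\pi_0(b)=b^++q_j\pi_0(b)q_j+(b^+)^*$, where
\[
b^+=q_j\pi_0(b)(1-q_j)=\pi_0(b)(1-q_j).
\]
For letters $b\in B_j$ and $b'\in\bigcup_iB_i$, the hypothesis gives $(b^+)^*b'^{+}=\delta_{bb'}(1-q_j)$. For a reduced word $u=b_1\cdots b_r$ put $u^+=b_1^+\cdots b_r^+$. For fixed $r$, the $u^+$ are partial isometries with orthogonal ranges, so the row $(u^+)_{|u|=r}$ is a contraction.

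Expand $\pi_0(z)$ letter by letter. A factor with range in some $q_j$ can have only a factor $b^+$ immediately to its left. Therefore
\[
\pi_0(P)=\sum_{r+s=n}\ \sum_{|u|=r,\,|w|=s}c_{uw^*}\,u^+(w^+)^*+\sum_{r+s=n-1}\ \sum_{j=1}^d\ \sum_{|u|=r,\,|w|=s}u^+q_j\pi_0(a^j_{u,w})q_j(w^+)^*.
\]
In the last sum, $u$ and $w$ do not end with a letter of $B_j$, and $a^j_{u,w}=\sum_{b\in B_j}c_{ubw^*}\,b$.

Each inner sum of the first kind has norm at most $(\sum_z|c_z|^2)^{1/2}\le\|\lambda(P)\|$. Each inner sum of the second kind has norm at most that of the matrix $(a^j_{u,w})_{u,w}$ over $\A_j$.

To bound this matrix, expand $Pw$ in reduced words. Words of length at most $r+1$ arise only from a complete cancellation of $w$. Hence $a^j_{u,w}=E_j(u^*Pw)$, where $E_j$ is the trace-preserving conditional expectation onto $\A_j$. So the matrix is the compression of $\lambda(P)$ from $\bigoplus_wwL^2(\tau_j)$ to $\bigoplus_uuL^2(\tau_j)$. Since $\tau_j$ is faithful, its norm is at most $\|\lambda(P)\|$. Altogether,
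\[
\|\pi_0(P)\|\le(n+1+dn)\,\|\lambda(P)\|.
\]

If $P$ is a combination of reduced words of length at most $n$, the theorem of Ricard and Xu now gives $\|\pi_0(P)\|\le C_d(n+1)^3\|\lambda(P)\|$. Apply this to $(P^*P)^k$, take $2k$-th roots, and let $k\to\infty$. The general case follows by density.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AGZ} G.~W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{Aus1} T. Austin, Entropy and determinants for unitary representations, arXiv:2412.13751.
\bibitem{Aus2} T. Austin, Annealed almost periodic entropy, arXiv:2507.08909.
\bibitem{Bel} S.~T. Belinschi, C-free convolution for measures with unbounded support, in \emph{Von Neumann Algebras in Sibiu}, Theta, 2008.
\bibitem{Biane} P. Biane, Processes with free increments, \emph{Math. Z.} 227 (1998), 143--174.
\bibitem{BLS} M. Bo\.zejko, M. Leinert and R. Speicher, Convolution and limit theorems for conditionally free random variables, \emph{Pacific J. Math.} 175 (1996), 357--388.
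\bibitem{CG} G. C\'ebron and N. Gilliers, Asymptotic cyclic-conditional freeness of random matrices, arXiv:2207.06249.
\bibitem{CP} G. C\'ebron and K. Pan, Functional inequalities for Boolean entropy, arXiv:2602.23527.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{Franz} U. Franz, Multiplicative monotone convolutions, \emph{Banach Center Publ.} 73 (2006), 153--166.
\bibitem{GNR} F. Gamboa, J. Nagel and A. Rouault, Sum rules via large deviations, \emph{J. Funct. Anal.} 270 (2016), 509--559.
\bibitem{GHR} A. Guionnet, J. Husson and J. Reker, Large deviations for the largest eigenvalue of a polynomial in Gaussian matrices, arXiv:2610.25353.
\bibitem{HS} U. Haagerup and H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra, \emph{Math. Scand.} 100 (2007), 209--263.
\bibitem{HMU} F. Hiai, T. Miyamoto and Y. Ueda, Orbital approach to microstate free entropy, \emph{Internat. J. Math.} 20 (2009), 227--273.
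\bibitem{KS} R. Killip and B. Simon, Sum rules for Jacobi matrices and their applications to spectral theory, \emph{Ann. of Math.} 158 (2003), 253--321.
\bibitem{Pan} K. Pan, An entropy for Boolean independence, arXiv:2505.07907.
\bibitem{Pan2} K. Pan, Entropic inequalities and limit theorems in Boolean probability, arXiv:2610.20178.
\bibitem{RX} \'E. Ricard and Q. Xu, Khintchine type inequalities for reduced free products and applications, \emph{J. Reine Angew. Math.} 599 (2006), 27--59.
\bibitem{Voi} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, II, \emph{Invent. Math.} 118 (1994), 411--440.
\end{thebibliography}

\end{document}
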